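# Nonparametric Regression with Missing Responses and a Vanishing Scale: Minimax Rates up to Logarithms and the Price of an Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

A univariate Hölder regression function of order $\alpha\ge1$ is estimated from responses missing at random. The errors are Gaussian, and their scale depends on the predictor and on $D$ auxiliary covariates. The scale and the availability likelihood are allowed to vanish. For every prescribed lower bound on the frequency of small scales among complete cases, we find the minimax MISE up to logarithmic factors, both for a known scale and for an unknown scale satisfying a Hölder-type condition. The lower bounds hold in all dimensions and for all orders of that condition when no positivity is imposed on the density of complete cases. Under positivity they require the order in the auxiliary covariates to be at most $D/2$. One polynomial-time estimator, which needs only an upper bound on $\alpha$, attains all the unknown-scale rates. Ignorance of the scale can cost a power of the sample size, and that power depends on the missing mechanism.

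**Key Words:** Adaptation, Availability likelihood, Coefficient of difficulty, Heteroscedasticity, MAR, Minimax rate

## 1. Introduction

Consider the regression model

$$Y=m(X)+\sigma(X,\mathbf Z)\epsilon, \tag{1}$$

where $(X,\mathbf Z)\in[0,1]^{1+D}$ has density $f$ and $D\ge1$. The response is missing at random (MAR). We observe $n$ independent copies of $(X,\mathbf Z,AY,A)$, where $A$ is Bernoulli with availability likelihood $\mathbb P(A=1|X,\mathbf Z,Y)=w(X,\mathbf Z)$. The risk is $\mathrm{MISE}(\hat m,m)=\mathbb E\int_0^1(\hat m-m)^2dx$.

Efromovich and Pinsker (1996) treated a scale depending on $X$ alone, Efromovich (2013) introduced auxiliary covariates, and Jiang and Efromovich (2020) added missing responses. In the last paper the minimax risk is proportional to $(d/n)^{2\alpha/(2\alpha+1)}$, with coefficient of difficulty

$$d=\int_0^1\frac{dx}{\int f(x,\mathbf z)w(x,\mathbf z)\sigma^{-2}(x,\mathbf z)\,d\mathbf z}. \tag{2}$$

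There $f$, $w$ and $\sigma$ are bounded away from zero. The scale then affects only the constant, and under regularity conditions it can be estimated with no asymptotic loss.

Formula (2) shows that auxiliary covariates matter most outside these assumptions. For a scale as simple as $\sigma(x,\mathbf z)=|z_1-x|$, with $fw$ bounded below, we get $d=0$. Almost exact responses are then present near every $x$. How fast can $m$ be estimated in such a model, and can this be done without knowing which responses are the accurate ones?

The closest results that we know concern finitely many parameters and unstructured variances. Estimation of a common mean of Gaussian variables with unknown variances was studied by Chierichetti et al. (2014). When a subset of the variances is bounded, Liang and Yuan (2020) proved lower bounds, which Compton and Valiant (2024) matched up to logarithms. Han, Shetty and Shkrob (2026) attained the same rates by empirical Bayes, and Compton and Schramm (2026) studied linear regression. Model (1) adds three features. The estimand is a curve whose fine oscillations can conceal accurate responses. Neighboring observations carry information about the scale. The missing mechanism can remove those neighbors.

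We answer both questions, up to logarithms, for Gaussian errors and Hölder regression functions. The answers are two explicit coefficients of difficulty that replace (2), one for a known scale and one for an unknown scale. The lower bounds need either that $fw$ is allowed to vanish or that the order of regularity of $\sigma$ in $\mathbf z$ is at most $D/2$.

For example, let $\alpha=2$ and $D=2$, let $\sigma$ be Lipschitz, and suppose that at every $x$ complete cases with $\sigma\le t$ have mass at least $t/2$, for $0<t\le 1$. The classical rate is $n^{-4/5}$. Up to logarithms, the minimax MISE is

- $n^{-4/3}$ if the scale is known;
- $n^{-7/6}$ if the scale is unknown and $fw$ is bounded away from zero;
- $n^{-8/7}$ if the scale is unknown and $fw$ may vanish.

Several ideas in the proofs come from elsewhere. Our tests extend the balance tests of Compton and Valiant (2024) to polynomial strips. Fitting a curve subject to multiscale tests follows Davies and Kovac (2001) and Dümbgen and Johns (2004). Hiding accurate observations in a noisier background is the idea behind the lower bounds for a common mean. We combine it with a truncated second moment (Ingster and Suslina, 2003) and a form of local nondeterminism (Berman, 1973). Concealing points that lie on a smooth curve is related to the problem of Arias-Castro et al. (2005).

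Section 2 states the results and defines the estimator, Section 3 contains the proofs, and Section 4 lists what remains open. We use the terminology of Jiang and Efromovich (2020): the *dealer* knows $(f,w,\sigma)$, the *statistician* does not, and *nature* chooses the unknown functions.

## 2. Asymptotic Theory

Let $\alpha\ge1$ and $Q>0$. The class $\mathcal H(\alpha,Q)$ consists of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $Q$, the last being Hölder of order $\alpha+1-\lceil\alpha\rceil$ with constant $Q$. Write $p:=fw$ for the subdensity of complete cases and $|\cdot|$ for the maximum norm. A *profile* is any nondecreasing function $G:(0,1]\to[0,1]$ with $G(1)=1$.

**Assumption 2.1.** *The error $\epsilon$ is standard normal and independent of $(X,\mathbf Z)$.*

**Assumption 2.2.** *The marginal density of $X$ is at most 2. For a number $\kappa\in[0,1]$ and a profile $G$, we have $p\ge\kappa$ and*

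$$\int p(x,\mathbf z)\mathbf 1\{\sigma(x,\mathbf z)\le t\}\,d\mathbf z\ge G(t)/2,\qquad x\in[0,1],\ t\in(0,1]. \tag{3}$$

**Assumption 2.3.** *The scale is nonnegative and, for positive $\beta_0,\beta,L$ and all pairs of points,*

$$\sigma(x,\mathbf z)\le2\sigma(x',\mathbf z')+L\big(|x-x'|^{\beta_0}+|\mathbf z-\mathbf z'|^{\beta}\big). \tag{4}$$

No smoothness of $f$ or $w$ is assumed, and $\kappa=0$ means that no positivity is assumed. For orders at most one, (4) follows from Hölder continuity. For larger orders it requires flatness near the zeros of $\sigma$. For instance, it holds with $\beta_0=\beta$ and some $L$ for the $\beta$th power of the distance to any set.

Assumption 2.1 is in force throughout. Let $\mathcal N$ be the class of triples $(f,w,\sigma)$ satisfying Assumptions 2.2 and 2.3. The risks of the dealer and the statistician are

$$R_n^*:=\sup_{\mathcal N}\inf_{\tilde m}\sup_{m\in\mathcal H(\alpha,Q)}\mathrm{MISE}(\tilde m,m),\qquad R_n:=\inf_{\tilde m}\sup_{\mathcal N}\sup_{m\in\mathcal H(\alpha,Q)}\mathrm{MISE}(\tilde m,m).$$

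Fix an integer $\bar\alpha\ge\alpha$ and put $\ell:=\ln n$. All statements are for sufficiently large $n$. The threshold for $n$ and the positive constants $c,C,K$ depend only on $\alpha,\bar\alpha,Q,\beta_0,\beta,L,D$. In particular, $G$ and $\kappa$ may vary with $n$. We write $a_n\approx b_n$ if $\ell^{-C}\le a_n/b_n\le\ell^C$. Set

$$\nu:=2+\frac1\alpha,\qquad\theta:=\Big(\frac1{\beta_0}+\frac D\beta\Big)^{-1},\qquad\delta(d):=(d/n)^{1/\nu}.$$

Thus $\theta$ is the effective smoothness of the scale, and $\delta^2(d)=(d/n)^{2\alpha/(2\alpha+1)}$. The lower bounds use the condition

$$\kappa=0\quad\text{or}\quad D\ge2\beta. \tag{5}$$

### 2.1 Known Nuisance Functions

On an interval of length $t^{1/\alpha}$, the function $m$ is a polynomial up to an error of order $t$. Call a level $t\in(0,1]$ *usable* if $nt^{1/\alpha}G(t)\ge1$, and define

$$d_n^*:=\inf\{t^2/G(t):t\text{ is usable}\}.$$

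The ratio $G(t)/t^2$ plays the role of the inner integral in (2).

**Theorem 2.1.** *We have $R_n^*\le\ell^C(d_n^*/n)^{2\alpha/(2\alpha+1)}$. Under (5), $R_n^*\approx(d_n^*/n)^{2\alpha/(2\alpha+1)}$.*

### 2.2 Unknown Nuisance Functions

Put

$$\tau(d):=\min\Big\{\sqrt d,\ (n\kappa)^{-\theta},\ (d/n)^{\theta/(2\theta+1)}\Big\}, \tag{6}$$

omitting the middle term if $\kappa=0$. The statistician's coefficient of difficulty $d_n$ is the infimum of all $d>0$ for which some usable level $t$ satisfies

$$d\,\min(d,nt^\nu)\,G^2(t)\ge t^3\max\{t,\tau(d)\}. \tag{7}$$

Inequality (7) implies $d\ge t^2/G(t)$, and it holds for $t=d=1$. Usable levels are at least $n^{-\alpha}$. Hence $n^{-2\alpha}\le d_n^*\le d_n\le1$.

To interpret (6), suppose that nature hides the accurate responses in a background with scale $s$. It can give this background mass $s^2/d$ without making the problem easier. That mass cannot exceed one. Also, a cell of volume $s^{1/\theta}$ should contain only a bounded number of complete cases, since otherwise its noise level can be learned. The density of those cases is at least $\kappa$ and at least $s^2/d$. These three requirements give $s\le\tau(d)$.

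**Theorem 2.2.** *Under (5), for every profile $G$,*

$$R_n\ge\ell^{-C}(d_n/n)^{2\alpha/(2\alpha+1)}.$$

*If $D\ge2\beta$, this holds even when $f$ and $w$ are given to the statistician.*

We now define an estimator that attains the bound. Let $j_n:=\lfloor\log_2n\rfloor$ and $\eta:=2^{-\bar\alpha j_n}$. We use the dyadic subintervals of $[0,1]$ of length at least $2^{-j_n}$, and three grids:

- $\mathcal P$, the polynomials of degree less than $\bar\alpha$ with coefficients in $\eta\mathbb Z\cap[-n,n]$;
- $\mathcal U$, the powers of two in $[\eta,n^3]$;
- $\mathcal A:=\{1+i/\ell:i=0,1,\dots\}\cap[1,\bar\alpha]$.

A *certificate* $(J,P,\pm)$ asserts that $\pm(m-P)>0$ somewhere on the dyadic interval $J$. A *tree* assigns a polynomial $T_J\in\mathcal P$ to each dyadic $J$. Its *curve* equals $T_J$ on each shortest interval $J$. For $a\in\mathcal A$, a tree is *$a$-feasible* if

1. $|T_{[0,1]}|\le\ell$ on $[0,1]$;
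2. $|T_J-T_{J'}|\le\ell|J|^a$ on $J$ whenever $J'$ is the parent of $J$;
3. $\sup_J\{\pm(T_J-P)\}\ge-\ell|J|^a$ for every certificate $(J,P,\pm)$ issued so far.

The *$a$-band* at $x$ is the set of values at $x$ of all $a$-feasible curves. Split the data into $2j_n$ subsamples of size $\lfloor n/(2j_n)\rfloor$. Stage $j=1,\dots,j_n$ has two steps, each using a fresh subsample.

*Screening.* Take $a\in\mathcal A$ with a nonempty band, a threshold $\varsigma\in\mathcal U$, and a partition of $[0,1]^{1+D}$ into at most $n^{2\bar\alpha+2}$ congruent dyadic cells with one side length in $x$ and another in $\mathbf z$. Discard each cell containing a complete case whose response is farther than $\varsigma$ from the $a$-band. The union of the remaining cells is a *screen*. Form all such screens, and count the whole cube as a screen too.

*Testing.* For each of these screens $S$, each dyadic $J$, $P\in\mathcal P$ and $\Delta,u\in\mathcal U$, calculate

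$$V_l:=A_l\mathbf 1\{X_l\in J,(X_l,\mathbf Z_l)\in S\}\big[\mathbf 1\{|Y_l-P(X_l)-\Delta|\le u\}-\mathbf 1\{|Y_l-P(X_l)+\Delta|\le u\}\big]. \tag{8}$$

Issue $(J,P,\pm)$ if $\pm\sum_lV_l>\ell(\sum_l|V_l|)^{1/2}$.

After the last stage, take the largest $a$ for which a feasible tree exists and let $\hat m$ be the curve of such a tree. Put $\hat m=0$ if there is none. The constraints link only parents and children, so dynamic programming finds the bands and $\hat m$ in polynomial time for fixed $\bar\alpha$ and $D$.

**Theorem 2.3.** *For every $G$ and $\kappa$, and without condition (5),*

$$\sup_{\mathcal N}\sup_{m\in\mathcal H(\alpha,Q)}\mathrm{MISE}(\hat m,m)\le\ell^C(d_n/n)^{2\alpha/(2\alpha+1)}.$$

*The estimator uses only the data and $\bar\alpha$. In particular, $R_n\approx(d_n/n)^{2\alpha/(2\alpha+1)}$ under (5).*

### 2.3 When the Statistician Matches the Dealer

For $0<\gamma<2$ put $r_*:=(\gamma+1/\alpha)^{-1}$, $\gamma_0:=(1-1/\alpha)/2$ and $\mu:=\nu\theta/(2\theta+1)$. Define three more exponents by the following table.

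| | $r_0$ | $r_1$ | $r_2$ |
|---|---|---|---|
| $\gamma\le\gamma_0$ | $\dfrac{(\nu-\gamma)r_*}{\nu}$ | $\dfrac{(\nu-1)r_*+\theta}{\nu}$ | $\dfrac{(\nu-1)r_*}{\nu-\mu}$ |
| $\gamma_0\le\gamma\le\frac32$ | $\dfrac1{4\gamma/3+1/\alpha}$ | $\dfrac{2+\theta}{1+2\gamma+2/\alpha}$ | $\dfrac2{1-\mu+2\gamma+2/\alpha}$ |
| $\frac32\le\gamma<2$ | $\dfrac1\nu$ | $\dfrac{1+(2-\gamma)\theta}\nu$ | $\dfrac1{\nu-(2-\gamma)\mu}$ |

**Corollary 2.1.** *If $\theta\ge\alpha$, then $d_n=d_n^*$ for every $G$ and $\kappa$. Now let $G(t)=t^\gamma$, with $\gamma\in(0,2)$ and $\kappa$ fixed, and assume (5). Then $R_n^*\approx n^{-2r_*}$ and $R_n\approx n^{-2r}$, where $r$ is as follows.*

*(a) If $\kappa>0$, then $r=r_*$ for $\theta\ge r_*$, and $r=\max(r_0,r_1)<r_*$ for $\theta<r_*$.*

*(b) If $\kappa=0$, then $r=r_*$ for $\theta\ge\alpha$, and $r=\max(r_0,r_2)<r_*$ for $\theta<\alpha$.*

For these profiles, dropping positivity does not change the dealer's rate. It does raise the smoothness needed to match the dealer from $\alpha/(\alpha\gamma+1)$ to $\alpha$. Without positivity, the scale must be effectively as smooth as the regression function.

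Below these thresholds and for $\gamma<3/2$, the best level in (7) is polynomially smaller than $\tau(d_n)$. The optimal rate therefore uses responses that screening does not single out. In the example of the Introduction with $\kappa>0$, restricting (7) to $t\ge\tau(d)$ would give $n^{-16/15}$ instead of $n^{-7/6}$.

## 3. Proofs

An event is *overwhelming* if its complement has probability at most $Ce^{-c\ell^2}$. Intersections of polynomially many such events are overwhelming. We write $p(E)=\int_Ep$, and use $\vee,\wedge$ for maximum and minimum.

### 3.1 Upper Bounds

Rounding a Taylor polynomial gives, for each dyadic $J$, a polynomial $m_J\in\mathcal P$ with bounded coefficients such that $|m-m_J|\le Q_1|J|^\alpha$ on $J$, where $Q_1$ is a constant. Let $a_*$ be the largest element of $\mathcal A$ not exceeding $\alpha$. Then $|J|^\alpha\le|J|^{a_*}\le e|J|^\alpha$.

If $m\le P$ on $J$, symmetry and unimodality of the error give $\mathbb EV_l\le0$. Conditionally on earlier subsamples and on all $|V_l|$, Hoeffding's inequality bounds the probability of issuing $(J,P,+)$ by $e^{-\ell^2/2}$. The other sign is symmetric.

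Thus, on an overwhelming event, all certificates are true and the tree $(m_J)$ is $a_*$-feasible. Feasibility for $a\ge a_*$ implies feasibility for $a_*$, so on this event $\hat m$ is an $a_*$-feasible curve at every stage. Always $|\hat m|\le2\ell$.

Call a dyadic interval $I$ *resolved* if every $a_*$-feasible curve is within $\ell^2|I|^\alpha$ of $m$ on $I$. The interval $[0,1]$ is resolved from the start, and resolved intervals stay resolved.

**Lemma 3.1.** *There is a constant $K$ with the following property. Let $t$ be usable, let $s\ge t$, and suppose that*

$$d\min(d,nt^\nu)G^2(t)\ge t^3s. \tag{9}$$

*Let $S\supset\{\sigma\le t\}$ be a screen and $I$ a dyadic interval of length $h$. Suppose that, for some $y\ge1$,*

$$p\big(S\cap\{x\in I,\ \sigma>ys\}\big)\le yhs^2/d,\qquad nh^{2\alpha+1}\ge\ell^Kyd. \tag{10}$$

*Then, conditionally on $S$, a testing step resolves $I$ with overwhelming probability.*

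*Proof.* Let $\rho$ be the power of two in $[h^\alpha,2h^\alpha)$, and let $u_0$ be the power of two in $[\ell^{7\alpha}t,2\ell^{7\alpha}t)$. Split $I$ into a fixed number, at least $2\bar\alpha$, of equal dyadic pieces, and fix one piece $I'$. For powers of two $u\in[u_0,n^2]$ put

$$F(u):=\frac1h\int_{S\cap\{x\in I'\}}p\,\mathbf 1\{\sigma\le u\},\qquad M(u):=\frac1h\int_{S\cap\{x\in I'\}}\frac p{\sigma\vee u},$$

$$\Lambda(u):=\frac{n(u\wedge\rho)^\nu F^2(u)}{u^3M(u)}.$$

By (3), $F(u)\ge cG(t)$.

*Some $u$ has $\Lambda(u)\ge\ell^5$.* Let $H:=\max_uF(u)/u$, attained at $u_1$. A dyadic decomposition gives $M(u)\le C\ell H$ for all $u$. Here scales above $n^2/2$ contribute at most $4n^{-2}\le H$.

If $u_1<\rho$, then $\Lambda(u_1)\ge cnu_1^{1/\alpha}F(u_1)/\ell\ge c\ell^6$, because $t$ is usable. So assume $u_1\ge\rho$ and $\Lambda(u_0)<\ell^5$. Since $n(u_0\wedge\rho)^\nu\ge\min(d,nt^\nu)$, inequality (9) gives

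$$H\ge\ell^{-K_1}s/d,\qquad K_1:=21\alpha+7.$$

If $u_1>\max(u_0,2ys)$, maximality gives $F(u_1/2)\le F(u_1)/2$. Then (10) yields $F(u_1)\le2ys^2/d$, and hence $u_1=F(u_1)/H\le2\ell^{K_1}ys$. This last bound also holds if $u_1\le\max(u_0,2ys)$. Taking $K=2K_1+7$, we obtain

$$\Lambda(u_1)\ge\frac{cn\rho^\nu H}{\ell u_1}\ge c\ell^{K-2K_1-1}\ge\ell^5.$$

*Such a $u$ produces certificates.* Cut $I'$ into equal dyadic intervals $J$ of length of order $(u\wedge\rho)^{1/\alpha}$, with $Q_1|J|^\alpha\le u\wedge\rho$. This length is available because $t\ge n^{-\alpha}$ and $d\ge t^2$. On $J$ use (8) with $P=m_J-2\rho$, half-width $4u$ and $\Delta=\max(4u,2\rho)$.

Since $m>P$, every case has a nonnegative conditional mean of $V_l$. Consider a complete case in $S$ with $x\in J$ and $\sigma\le u$, and put $v=m(x)-P(x)\in[\rho,3\rho]$. If $u\ge\rho$, its conditional mean is

$$\mathbb P(|\sigma\epsilon|\le v)-\mathbb P(|\sigma\epsilon-8u|\le v)\ge(1-e^{-8})\mathbb P(|\sigma\epsilon|\le v)\ge c\rho/u.$$

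If $u\le\rho/2$, the first strip in (8) contains $\{|\sigma\epsilon|\le3u\}$ and the second is contained in $\{\sigma\epsilon\le-3u\}$, so the mean is at least $1/2$. For every case, the conditional mean of $|V_l|$ is at most $Cu/(\sigma\vee u)$.

Let $e_J=\mathbb E\sum_lV_l$ and $v_J=\mathbb E\sum_l|V_l|$. With $n_1\ge cn/\ell$ the size of the subsample,

$$\sum_Je_J\ge cn_1hF(u)\frac{u\wedge\rho}u,\qquad\sum_Jv_J\le Cn_1huM(u).$$

There are at most $Ch(u\wedge\rho)^{-1/\alpha}$ intervals. By the Cauchy–Schwarz inequality, one of them has $e_J^2/v_J\ge c\Lambda(u)/\ell\ge c\ell^4$. As $e_J\le v_J$, Bernstein's inequality gives $\sum V_l\ge e_J/2$ and $\sum|V_l|\le2v_J$ with overwhelming probability. Then $(J,m_J-2\rho,+)$ is issued. In the same way, $(J',m_{J'}+2\rho,-)$ is issued for some $J'\subset I'$.

*The certificates resolve $I$.* In an $a_*$-feasible tree, $|T_J-T_I|\le C\ell h^\alpha$ on $J$ for every dyadic $J\subset I$. The two certificates and continuity therefore give a point in the closure of $I'$ where $|T_I-m_I|\le C\ell h^\alpha$. Using every second piece, we get $\bar\alpha$ such points at mutual distances at least $ch$. Lagrange interpolation extends the bound to all of $I$, so the curve is within $C\ell h^\alpha$ of $m$ there. ∎

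*Proof of Theorem 2.3.* Choose a usable $t$ and $d\le\min(1,2d_n)$ satisfying (7). Put $\delta=\delta(d)$ and $s=t\vee\tau(d)$. We may assume $s\ge\delta$. Otherwise $\delta>t$ is usable, so $G(\delta)\ge\delta^2/d$, and (7) holds with $t$ replaced by $\delta$.

Let $h_0=\delta^{1/\alpha}\ge1/n$ and $y_h=\ell^{-K}(h/h_0)^{2\alpha+1}$, so that the second condition in (10) holds with $y=y_h$. Let $s'=\min(1,\ell^{4\theta}s)$. Since $s\ge\delta$, we can choose $h_1=\ell^Ch_0$ such that

$$y_hs\ge\ell^3(s'\vee h^\alpha)\qquad\text{for }h\ge h_1. \tag{11}$$

Let $\mathcal R_j$ be the union of the intervals of length $h=2^{-j}$ that are resolved after stage $j$. We claim that, with overwhelming probability,

$$|[0,1]\setminus\mathcal R_j|\le C\ell^3/y_h\qquad\text{whenever }h=2^{-j}\ge h_1. \tag{12}$$

If $\tau(d)=\sqrt d$, the whole cube satisfies (10) for every $I$, and Lemma 3.1 gives $\mathcal R_j=[0,1]$.

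Otherwise, consider the screen $S$ of stage $j$ with $a=a_*$, threshold $\varsigma\in[\ell^2s',2\ell^2s')$, and the largest dyadic side lengths not exceeding $s'^{1/\beta_0}$ and $s'^{1/\beta}$. There are at most $Cs^{-1/\theta}\le Cn^{2\alpha+1}$ cells. On each cell,

$$\sup\sigma\le2\inf\sigma+2Ls'. \tag{13}$$

The band contains the curve of $(m_J)$, which is within $Cn^{-\alpha}\le Ct$ of $m$. Also, all $|\epsilon_l|\le\ell$ with overwhelming probability. By (13), no cell meeting $\{\sigma\le t\}$ is then discarded.

Let $E=\{x\in\mathcal R_{j-1},\ \sigma>y_hs/3\}$, a set determined by earlier subsamples. By (11), a complete case in $E$ causes its cell to be discarded with probability at least $1/2$. With overwhelming probability, therefore, every retained cell meets $E$ in $p$-mass at most $\ell^3/n$. Two cases remain.

If $\tau(d)=(d/n)^{\theta/(2\theta+1)}$, then

$$p(S\cap E)\le C\ell^3s^{-1/\theta}/n\le C\ell^3s^2/d.$$

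The intervals $I\subset\mathcal R_{j-1}$ that violate (10) thus have total length at most $C\ell^3/y_h$. Lemma 3.1 resolves the others. Summing a geometric series over the stages gives (12).

If $\tau(d)=(n\kappa)^{-\theta}$, every cell has $p$-mass at least $c\ell^4/n$. Suppose inductively that $\mathcal R_{j-1}=[0,1]$. By (11) and (13), a cell meeting $\{\sigma>y_hs\}$ lies in $E$ and is discarded. Hence (10) holds for every $I$, and $\mathcal R_j=[0,1]$.

Finally, classify each $x$ by the first $j$ for which $x\notin\mathcal R_j$. On an overwhelming event, (12) gives

$$\int(\hat m-m)^2\le C\ell^4h_1^{2\alpha}+C\ell^{K+7}\sum_{h=2^{-j}\ge h_1}h^{2\alpha}(h_0/h)^{2\alpha+1}\le\ell^C\delta^2.$$

The complementary event contributes negligibly. ∎

For the upper bound in Theorem 2.1, take a usable $t$ with $d:=t^2/G(t)\le2d_n^*$. Then (9) holds with $s=t$. The dealer adds the screen $\{\sigma\le t\}$. Lemma 3.1 with $y=1$ resolves all intervals of the smallest dyadic length $h$ satisfying $nh^{2\alpha+1}\ge\ell^Kd$, which gives the bound.

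### 3.2 A Prior for the Regression Function and the Dealer's Lower Bound

Assume (5) in Sections 3.2 and 3.3. We construct pairs $(p,\sigma)$ for which $\int p\,d\mathbf z$ is a nonrandom constant $\pi\le1$, and set $f=p+1-\pi$ and $w=p/f$. Then $X$ is uniform. Incomplete cases have uniform covariates and carry no information.

We give the estimator a sample of Poisson size with mean $2n$, so that complete cases form a Poisson process with intensity $2np$. Our regression functions are bounded by one, and estimators may be truncated accordingly. A Bayes lower bound in this experiment then applies to the original one up to an error $Ce^{-c\ell^2}$, provided the prior is in $\mathcal N$ with overwhelming probability. From now on, "case" means complete case.

Partition $[0,1]$ into *windows* $I$ of equal length $h$, with $n^{-2}\le h\le\delta^{1/\alpha}$ for a number $\delta$ specified later. Let $\psi$ be smooth and supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Let $\psi_J$ be its affine copy on $J$. On each window put

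$$m=\ell^{-1}\xi_Ih^\alpha\psi_I+\ell^{-2}\sum_J\vartheta_J|J|^\alpha\psi_J. \tag{14}$$

The sum is over intervals $J\subset I$ of length $2^{-j}h\ge n^{-4}$, $j\ge0$, with left endpoint in $\inf I+2^{-j-1}h\mathbb Z$. The $\xi_I$ are uniform signs, the $\vartheta_J$ are uniform on $[-1,1]$, and all are independent.

Each of the $O(\ell)$ levels of the sum has bounded Hölder norm. Hence $m\in\mathcal H(\alpha,Q)$ and $|m|\le\delta$. Also $\xi_Im\ge h^\alpha/(2\ell)$ on the middle half of $I$. Estimating $\xi_I$ by the sign of the integral of an estimator over that half gives the usual reduction to testing:

**(T)** Suppose that for every $I$, given $m$ outside $I$, the laws of the data under $\xi_I=\pm1$ are within $1/2$ in total variation. Then the Bayes MISE is at least $ch^{2\alpha}/\ell^2$.

When checking (T) we subtract the known part of $m$, so that $m=0$ outside $I$. Subadditivity of the squared Hellinger distance gives a second standard fact:

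**(H)** Consider a set of cases determined by the covariates and nuisance functions. Replacing $m$ by zero at these cases changes the joint law by $o(1)$ in total variation if the expected sum of $\min(1,\delta^2/\sigma_l^2)$ over those with $x_l\in I$ is $o(1)$.

Let $\phi_v$ be the $N(0,v^2)$ density. For an ordered list $x_1,\dots,x_k$ in $I$, define the *gap* $g_l$ as the distance from $x_l$ to the set consisting of $x_1,\dots,x_{l-1}$ and the endpoints of $I$.

**Lemma 3.2.** *If all $g_l\ge n^{-3}$, then for any real $y_l$ and positive $v_l$,*

$$\mathbb E_\vartheta\prod_{l=1}^k\phi_{v_l}(y_l-m(x_l))\le\prod_{l=1}^k\frac{C\ell^2}{v_l\vee g_l^\alpha}.$$

*Proof.* Some $J$ in (14) has length in $(g_k/2,g_k]$ and contains $x_k$ in its middle half. It contains no earlier point, so $\vartheta_J$ enters only the last factor. The integral of that factor over $\vartheta_J$ is at most $\min(v_k^{-1},\ell^2|J|^{-\alpha})$. Now use induction on $k$. ∎

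We repeatedly use two facts about (4). It is preserved by maxima and minima. Also, for $\gamma>0$, a nonnegative 1-Lipschitz function $g$ satisfies $g^\gamma(\mathbf z)\le2g^\gamma(\mathbf z')+C_\gamma|\mathbf z-\mathbf z'|^\gamma$.

Given $d\le1/\ell$ and $\delta(d)\le s\le\sqrt d$, put

$$b=s^2/d\in[1/n,1],\qquad\bar p=\kappa\vee b,\qquad z_0=\tfrac14(b/\bar p)^{1/D},\qquad\beta_1=\beta\vee1,$$

and, for a small constant $c_1$,

$$\sigma_0(\mathbf z)=c_1\sqrt d\,\max\big\{\sqrt\kappa\,(|\mathbf z|-z_0)_+^{D/2},\ (|\mathbf z|-\tfrac14)_+^{\beta_1}\big\},$$

$$p_0(\mathbf z)=\bar p\vee\min\big\{1,(4|\mathbf z|-1)_+^{2\beta_1-1}\big\}.$$

By (5), $\sigma_0$ satisfies (4). On the *inner cube* $[0,z_0]^D$ we have $\sigma_0=0$ and $p_0=\bar p$, and its mass is $4^{-D}b$.

**Lemma 3.3.** *For all $t>0$,*

$$\int p_0\mathbf 1\{\sigma_0\le t\}\,d\mathbf z\ge\min(\tfrac12,t^2/d),\qquad\int\frac{p_0\,d\mathbf z}{(s\vee\sigma_0)^2}\le\frac{C\ell}d.$$

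*Proof.* Let $v=t^2/(c_1^2d)$. If $v\ge1$, the set $\{\sigma_0\le t\}$ is the whole cube, of mass at least $1/2$. If $v\le\kappa$, it contains $\{|\mathbf z|\le(v/\kappa)^{1/D}/4\}$. If $\kappa<v<1$, it contains $\{|\mathbf z|\le(1+v^{1/(2\beta_1)})/4\}$. The last two sets have mass at least $cv$, which proves the first bound for small $c_1$.

For the second bound use $p_0\le b+\kappa+(4|\mathbf z|-1)_+^{2\beta_1-1}$. The first term contributes at most $1/d$. The second contributes at most $1/d$ on $|\mathbf z|\le2z_0$, and at most $Cd^{-1}\int_{|\mathbf z|>2z_0}|\mathbf z|^{-D}d\mathbf z$ elsewhere. The third contributes at most $Cd^{-1}\int_0^1y^{2\beta_1-1}(b\vee y^{2\beta_1})^{-1}dy$. Both integrals are $O(\ell)$. ∎

**Lemma 3.4.** *Fix $K$. Let $n^{-2\alpha}\ell^{-K}\le d\le1/\ell$ and $\delta=\delta(d)$. If $G(t)\le t^2/d$ for all $t\ge\ell^K\delta$, then $R_n^*\ge\ell^{-C}\delta^2$.*

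*Proof.* Take $s=\ell^{K+1}\delta$ and $h$ of order $\ell^{-2K-4}\delta^{1/\alpha}$. Note that $n\delta^{1/\alpha}=d/\delta^2$.

If $s>\sqrt d$, then $nh\to0$, so (T) applies with $p=1$ and $\sigma=0$.

Otherwise take $(p_0,\sigma_0)$. Condition (3) follows from Lemma 3.3 for $t\ge s/\ell$, and from $G(t)\le b/\ell^2$ for smaller $t$. The expected sum in (H) over all cases is at most $Cnhs^2\ell/d=O(1/\ell)$. Again (T) applies. ∎

A level $t\ge\delta(d)$ that is not usable satisfies

$$G(t)<(nt^{1/\alpha})^{-1}\le t^2/d. \tag{15}$$

So Lemma 3.4 applies with $d=d_n^*/\ell$. This completes the proof of Theorem 2.1. ∎

### 3.3 Proof of Theorem 2.2

**Step 1. A least favorable profile.** Let $\lambda=\ell^{-2\alpha-1}$ and $d=\ell^{-K}d_n$, with $K$ large. Put $\delta=\delta(d)$ and $s=\tau(d)$.

The ratio of the left side of (7) to its right side, divided by $\sqrt d$, is nondecreasing in $d$. Since (7) fails at $d_n/2$, every usable $t$ satisfies

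$$d\min(d,nt^\nu)G^2(t)\le(\lambda/\ell)^2t^3(t\vee s). \tag{16}$$

Together with (15), this gives $G(t)\le t^2/d$ for $t\ge s\vee\delta$. If $s\le(\ell/\lambda)^2\delta$, the theorem follows from Lemma 3.4 and $R_n\ge R_n^*$. Assume from now on that $s>(\ell/\lambda)^2\delta$, and use $b,\bar p,z_0,p_0,\sigma_0$ as defined above.

The function

$$\bar q(t)=\lambda(t/s)^{3/2}\max(1,\delta/t)^{\nu/2}$$

is nondecreasing because $\nu\le3$. Define $t_1$ by $nb\bar q(t_1)t_1^{1/\alpha}=\ell$. At $t=\delta$ the left side equals $\lambda(s/\delta)^{1/2}>\ell$, so $n^{-\alpha}\le t_1<\delta$. Put $q(t)=\bar q(t\vee t_1)$. Then

$$G(t)\le bq(t)/\ell,\qquad0<t\le s. \tag{17}$$

For usable $t\ge t_1$ this is (16). For other $t\ge t_1$ it follows from the definition of $t_1$, and for $t<t_1$ from monotonicity.

Direct calculation gives

$$nbs\,q^2(t)=\lambda^2t^{1-1/\alpha},\qquad t_1\le t\le\delta. \tag{18}$$

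In particular, $q(t_1)/t_1=\lambda^2/(\ell s)$. The ratio $q(t)/t$ decreases on $[t_1,\delta]$ and increases on $[\delta,s]$, so it is at most $\lambda/s$ on $[t_1,s]$. Consequently, on $[0,s]$, the function $q$ is at most $\lambda$ and is Lipschitz with constant $2\lambda/s$.

**Step 2. A prior for the nuisance functions.** Let $s_0=c_2s$ with $c_2$ a small constant. We first build a *well*, that is, functions $\Psi:\mathbb R^D\to[0,s_0]$ and $\omega:\mathbb R^D\to[0,2]$ with the following properties. Outside $\{|\mathbf y|\le1/4\}$, we have $\Psi=s_0$ and $\omega$ is constant. Moreover, $\int_{|\mathbf y|\le1/2}\omega=1$, $\Psi(\mathbf y)\le2\Psi(\mathbf y')+Cs|\mathbf y-\mathbf y'|^\beta$, and

$$q(t)\le\int\omega\mathbf 1\{\Psi\le t\}\le C\{q(t)+(t/s)^2\},\qquad0\le t<s_0. \tag{19}$$

If $D\ge2\beta$, put $R(v)=\frac12q^{1/D}(sv^{D/2})+v$ on $[0,1]$. Its inverse, extended by constants, is 1-Lipschitz. Take $\omega=1$ and $\Psi(\mathbf y)=s_0\wedge s[R^{-1}(|\mathbf y|)]^{D/2}$. The integral in (19) then equals $[q^{1/D}(t)+2(t/s)^{2/D}]^D$.

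If $D<2\beta$, then $\kappa=0$. Take $\Psi(\mathbf y)=s_0\wedge s(|\mathbf y|-1/8)_+^{\beta_1}$. On $\{\Psi<s_0\}$ let $\omega$ be the function of $|\mathbf y|$, constant on $\{\Psi=0\}$, that makes the integral in (19) equal to $q(t)$. The bounds on $q$ give $\omega\le C\lambda$ there. Elsewhere let $\omega$ be the constant required by normalization, which is at most 2.

Put $h_x=C_1s^{1/\beta_0}$ and $h_z=C_1s^{1/\beta}$, with $C_1$ large. Pack the inner cube with a maximal grid of cubes of side $h_z$. Their number is of order $(b/\bar p)s^{-D/\beta}$. This is at least $d^{-D/(2\beta)}$ if $\bar p=b$, and at least $1/d$ otherwise, by (5). So there are at least $\ell^2$ cubes when $K$ is large.

Give the cubes colors $i=0,1,2$ as evenly as possible. A *box* is the product of an interval $[(3k+i-1)h_x,(3k+i+2)h_x)$, $k\in\mathbb Z$, and a cube of color $i$, restricted to $x\in[0,1]$. Its *core* is the middle third of that interval. The boxes are disjoint, and their cores cover $[0,1]$.

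The boxes receive independent *states*. With probability $1/2$ a box is *flat*, with $\sigma=s_0$ and $p=\bar p$. Otherwise draw $\boldsymbol\zeta$ uniformly from the concentric cube of side $h_z/2$, and set

$$p=\bar p\,\omega\Big(\frac{\mathbf z-\boldsymbol\zeta}{h_z}\Big),\qquad\sigma=\Psi\Big(\frac{\mathbf z-\boldsymbol\zeta}{h_z}\Big)\vee s_0\Big(1\wedge\frac{\mathrm{dist}(x,\text{core})}{h_x}\Big)^{\beta_0}.$$

Outside the boxes let $p=p_0$ and $\sigma=s_0\vee\sigma_0$. Note that $p=p_0$ is nonrandom when $D\ge2\beta$.

The displayed formula for $\sigma$ equals $s_0$ outside its box. Hence the whole scale is $\sigma_0$ joined by a maximum with the minimum of $s_0$ and these formulas, and it satisfies (4) for large $C_1$. Also $p\ge\kappa$.

With overwhelming probability, at least a quarter of the boxes with any given core are not flat. Then (17) and (19) give (3) for $t<s_0$. For $s_0\le t\le s$, use (17) and the mass of the inner cube. For $t>s$, use Lemma 3.3. Thus the prior is in $\mathcal N$ with overwhelming probability.

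Take $h$ of order $\ell^{-3}\delta^{1/\alpha}$ in (14), with $m$ independent of the states. By (6) and the definition of $\delta$,

$$n\bar p\cdot\mathrm{vol}(\text{box})\le C,\qquad nhb(\delta/s)^2\le C\ell^{-3}. \tag{20}$$

Inside a box write $\omega=p/\bar p$, $\bar\sigma=\sigma\vee\delta$ and $B=s/\bar\sigma$. Let $\mathrm{Av}$ denote either the average over $\mathbf z$ in the cube, for fixed $x$ and state, or the prior mean at a fixed point. For both meanings, (19) and Fubini's theorem give

$$\mathrm{Av}[\omega\mathbf 1\{\sigma\le t\}]\le\begin{cases}Cq(t),&t\le\delta,\\C(t/s)^{3/2},&t\ge\delta.\end{cases} \tag{21}$$

Here we used $(\delta/s)^{1/2}\le\lambda$. Summing over dyadic levels,

$$\mathrm{Av}[\omega B]\le C,\qquad\mathrm{Av}[\omega B^{3/2}]\le C\ell,\qquad\mathrm{Av}[\omega\delta^2/\bar\sigma^2]\le C(\delta/s)^{3/2}. \tag{22}$$

**Step 3. Conditioning.** Fix a window $I$. Call a case *quiet* if $\sigma_l<\delta$, and *silent* if $\sigma_l\le t_1$. Call a box *exposed* if it contains two quiet cases, or a quiet case with $x_l\notin I$. Reveal which boxes are exposed, together with their states. Let $\mathcal G$ consist of this information and all covariates.

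By (H), we may replace $m$ by zero outside the boxes and in the exposed boxes. Indeed, cases outside the boxes contribute at most $Cnh\delta^2\ell/d=O(\ell^{-2})$, by Lemma 3.3. A case with $x_l\in I$ in an exposed box shares that box with a different case that is quiet. By (20)–(22), such cases contribute at most $Cnhb(\delta/s)^3=o(1)$. After this replacement only the unexposed boxes are informative.

Given $\mathcal G$, the states of the unexposed boxes are independent. Suppose that such a box $\mathsf c$ has $N$ cases. Its total intensity does not depend on its state. The posterior is therefore proportional to the prior times $\prod_l\omega_l$ times the indicator of being unexposed. The normalizing constant lies in $[1/2,2^N]$. Consequently,

$$\frac{d(\text{posterior})}{d(\text{prior})}\le2\prod_{l\in\mathsf c}\omega_l,\qquad\mathbb P(\mathsf c\text{ is flat}\mid\mathcal G)\ge2^{-N-1}. \tag{23}$$

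Fix $\xi_I$. Let $P$ be the law of the responses in unexposed boxes given $\mathcal G$ and $\xi_I$. Let $\bar P$ be the law obtained by replacing $m$ by zero and $\sigma$ by $\bar\sigma$. It does not depend on $\xi_I$. By (T), it suffices to prove that $\|P-\bar P\|_{TV}\to0$ in probability.

To have densities, replace $\sigma$ in $P$ by $\sigma\vee\varepsilon$, with $0<\varepsilon<t_1$. The bounds below do not depend on $\varepsilon$. They pass to $\varepsilon=0$ by lower semicontinuity of total variation under weak convergence.

**Step 4. One box.** Write $m_l=m(x_l)$ and put

$$\varphi=\prod_{l\in\mathsf c}\phi_{\sigma_l}(y_l-m_l),\qquad\bar\varphi=\prod_{l\in\mathsf c}\phi_{\bar\sigma_l}(y_l),\qquad\langle F,F'\rangle=\int\frac{FF'}{\mathbb E[\bar\varphi|\mathcal G]}.$$

By (23), the denominator is at least $2^{-N-1}\prod_l\phi_{s_0}(y_l)$. Primes denote a second copy of the states and of $\vartheta$, independent of the first given $\mathcal G$. Let $\mathcal T$ be the set of cases in unexposed boxes that are quiet in both copies. It has at most one case per box, and all its predictors lie in $I$. Put $a_l=(B_lB_l')^{1/2}$.

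For $0<\sigma,\sigma'\le5s_0/4$ and $|m|,|m'|\le\delta$,

$$\int\frac{\phi_\sigma(y-m)\phi_{\sigma'}(y-m')}{\phi_{s_0}(y)}dy\le Cs\,\phi_v(m-m'),\qquad v^2=\sigma^2+\sigma'^2. \tag{24}$$

This holds because the numerator is $\phi_v(m-m')$ times a normal density with mean in $[-\delta,\delta]$ and variance at most $25s_0^2/32$. It follows that

$$\langle\varphi,\varphi'\rangle\le Cs\,\phi_{v_l}(m_l-m_l')\prod_{i\in\mathsf c,\,i\ne l}(Ca_i)\qquad\text{if }\mathcal T\cap\mathsf c=\{l\}. \tag{25}$$

Next let

$$\chi_l(y)=\phi_{5\bar\sigma_l/4}(y)+\mathbf 1\{\sigma_l<\delta\}\phi_{\sigma_l}(y-m_l).$$

The $l$th factors of $\varphi$ and $\bar\varphi$ are at most $C\chi_l$. They differ by at most $C(\delta/s)B_l\chi_l$, and they coincide if $x_l\notin I$. For $l\notin\mathcal T$, (24) gives $\int\chi_l\chi_l'/\phi_{s_0}\le C(B_l\wedge B_l')$. If $\mathcal T\cap\mathsf c=\emptyset$, telescoping the products yields

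$$|\langle\varphi-\bar\varphi,\varphi'-\bar\varphi'\rangle|\le\frac{\delta^2}{s^2}\sum_{i,k\in\mathsf c:\,x_i,x_k\in I}B_iB_k'\prod_{l\in\mathsf c}C(B_l\wedge B_l')\le W_{\mathsf c},$$

where, with a larger constant,

$$W_{\mathsf c}:=\frac{\delta^2}{s^2}\sum_{i\in\mathsf c:\,x_i\in I}a_i^2\prod_{l\in\mathsf c}(Ca_l).$$

The last step uses $B_i(B_i\wedge B_i')\le a_i^2$, its primed analogue, and $(\sum a_i)^2\le2^N\sum a_i^2$. If instead $\mathcal T\cap\mathsf c\ne\emptyset$, then $\langle\bar\varphi,\bar\varphi'\rangle\le W_{\mathsf c}$, because $a_i=s/\delta$ for $i\in\mathcal T$.

Write $\langle\varphi,\varphi'\rangle=\langle\varphi-\bar\varphi,\varphi'-\bar\varphi'\rangle+\Xi$, where

$$\Xi=\langle\varphi,\bar\varphi'\rangle+\langle\bar\varphi,\varphi'\rangle-\langle\bar\varphi,\bar\varphi'\rangle.$$

For fixed $m,m'$, the conditional mean of $\Xi$ is one, and $\Xi\ge-\langle\bar\varphi,\bar\varphi'\rangle$. Therefore

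$$\mathbb E\big[\langle\varphi,\varphi'\rangle\mathbf 1\{\mathcal T\cap\mathsf c=\emptyset\}\,\big|\,\mathcal G,m,m'\big]\le1+\mathbb E[W_{\mathsf c}|\mathcal G]. \tag{26}$$

**Step 5. A truncated second moment.** Let $\Omega$ be the event that both of the following hold:

1. The predictors in $I$ and the endpoints of $I$ are at mutual distances at least $n^{-3}$.
2. Every set of $k\ge1$ silent cases in $I$, listed from left to right, has gaps satisfying $\prod_lg_l\ge(t_1^{1/\alpha}/\ell^3)^k$.

The first condition is determined by $\mathcal G$ and fails with probability $O(1/n)$. We work where it holds. For points listed from left to right in any interval, with gaps relative to that interval, successive integration gives

$$\int_{x_1<\dots<x_k}\prod_{l=1}^k\frac{\mathbf 1\{g_l\ge n^{-3}\}}{g_l}\,dx_1\cdots dx_k\le(C\ell)^k. \tag{27}$$

Given the states, the silent predictors form a Poisson process with intensity at most $Cnbq(t_1)=C\ell t_1^{-1/\alpha}$. The indicator that a set violates the second condition is at most $\prod_lt_1^{1/\alpha}/(\ell^3g_l)$. By (27), the expected number of violating sets with gaps at least $n^{-3}$ is at most $\sum_{k\ge1}(C/\ell)^k$. Hence $\mathbb P(\Omega)\to1$.

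Let $\tilde P$ be the part of the mixture $P$ that comes from $\Omega$. Then

$$\int\tilde P^2/\bar P=\mathbb E\Big[\mathbf 1_\Omega\mathbf 1_{\Omega'}\prod_{\mathsf c}\langle\varphi,\varphi'\rangle\,\Big|\,\mathcal G\Big].$$

Split this expectation according to $\mathcal T_1$, the cases of $\mathcal T$ silent in both copies, and $\mathcal T_2=\mathcal T\setminus\mathcal T_1$. Of the restrictions on the states imposed by $\Omega$ and $\Omega'$, keep only the gap inequality for $\mathcal T_1$. For a fixed $\mathcal T_1$ this is a condition on the covariates alone.

First integrate over the states of boxes not meeting $\mathcal T$, using (26). For the remaining boxes use (25), and integrate over $\vartheta'$ by Lemma 3.2. In that lemma, list $\mathcal T_1$ from left to right and then $\mathcal T_2$ from left to right. The gap inequality gives

$$\prod_{l\in\mathcal T_1}g_l^{-\alpha}\le\prod_{l\in\mathcal T_1}\frac{\ell^{3(\alpha-1)}}{t_1^{1-1/\alpha}g_l}.$$

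For $l\in\mathcal T_2$, use $v_l\vee g_l^\alpha\ge v_l^{1-1/\alpha}g_l$. With $\bar v_l=\sigma_l\vee\sigma_l'\vee t_1$, we obtain

$$\int\tilde P^2/\bar P\le\exp\Big(\sum_{\mathsf c}\mathbb E[W_{\mathsf c}|\mathcal G]\Big)(1+\Sigma), \tag{28}$$

where

$$\Sigma=\sum_{(\mathcal T_1,\mathcal T_2)}\ \prod_{l\in\mathcal T_1\cup\mathcal T_2}\frac{C\ell^{3\alpha}s}{g_l}\,\mathbb E\Big[\frac{\mathbf 1\{\bar v_l<\delta\}}{\bar v_l^{1-1/\alpha}}\prod_{i\in\mathsf c(l),\,i\ne l}(Ca_i)\,\Big|\,\mathcal G\Big].$$

Here $\mathsf c(l)$ is the box of case $l$. The sum is over disjoint sets, not both empty, of cases in $I$ that lie in distinct unexposed boxes.

**Step 6. Averaging over the design.** The covariates in a box have density at most $2^N$ relative to a homogeneous Poisson process with intensity $2n\bar p$. Combine this with (23). To bound the mean of a nonnegative function of an unexposed box, we may take homogeneous Poisson covariates and two independent prior states, at the cost of a factor $4\prod_l(2\omega_l\omega_l')$.

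Now single out one case. By Mecke's formula (Last and Penrose, 2017), a sum over this case becomes an integral against the intensity, while the other cases remain Poisson. For fixed states, the product of $C\omega_i\omega_i'a_i$ over the other cases has mean at most

$$\exp\Big(Cn\bar p\int_{\mathsf c}\omega\omega'a\Big)\le C,$$

by $\omega\omega'a\le\omega B+\omega'B'$, (20) and (22). It follows that

$$\mathbb E\sum_{\mathsf c}W_{\mathsf c}\le Cnhb(\delta/s)^2\sup\big(\mathrm{Av}[\omega B^{3/2}]\big)^2\le C/\ell.$$

The boxes are independent, so the same calculation applies to each selected case in $\Sigma$. Integrate over its auxiliary covariates and its two states, and sum over boxes. By (21) and (18), the resulting weight of its predictor is at most

$$C\ell^{3\alpha}\sum_t\frac{nbs\,q^2(t)}{t^{1-1/\alpha}}\,\frac{dx_l}{g_l}\le C\ell^{3\alpha+1}\lambda^2\,\frac{dx_l}{g_l},$$

where $t$ runs over the $O(\ell)$ numbers $2^{-i}\delta$ in $[t_1,\delta]$.

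Put $\varrho=C\ell^{3\alpha+2}\lambda^2=O(\ell^{-\alpha})$. A set $\mathcal T_1$ of size $k$ cuts $I$ into $k+1$ intervals. By (27), summing over the part of $\mathcal T_2$ in any one of them gives a factor at most $(1-\varrho)^{-1}$. Integrating over $\mathcal T_1$ gives at most $\varrho^k$. Hence

$$1+\mathbb E\Sigma\le\sum_{k\ge0}\varrho^k(1-\varrho)^{-k-1}=\frac1{1-2\varrho}\to1.$$

The right side of (28) therefore tends to one in probability. Finally,

$$\Big(\int|\tilde P-\bar P|\Big)^2\le\int\tilde P^2/\bar P-2\mathbb P(\Omega|\mathcal G)+1,\qquad\int|P-\tilde P|=1-\mathbb P(\Omega|\mathcal G).$$

So $\|P-\bar P\|_{TV}\to0$ in probability, uniformly in $I$ and $\xi_I$. By (T), $R_n\ge ch^{2\alpha}/\ell^2\ge\ell^{-C}\delta^2(d_n)$. When $D\ge2\beta$, a single pair $(f,w)$ was used, here and in Lemma 3.4, which proves the last assertion. ∎

### 3.4 Proof of Corollary 2.1

For a usable $t$ and $d=t^2/G(t)$ we have $d\le nt^\nu$, that is, $t\ge\delta(d)$. If $\theta\ge\alpha$, then $\tau(d)\le\delta(d)$, so (7) holds with equality. This proves $d_n=d_n^*$.

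Let $G(t)=t^\gamma$. The usable levels are $t\ge t_*:=n^{-r_*}$, and $d_n^*=t_*^{2-\gamma}=nt_*^\nu$. If $\kappa>0$ is fixed and $\theta\ge r_*$, then $\tau(d)=O(t_*)$. Taking $t=t_*$ in (7) gives $d_n=O(d_n^*)$.

In the remaining cases write $\delta=\delta(d)$, and note that (7) reads

$$\frac{nd\,(t\wedge\delta)^\nu t^{2\gamma-3}}{t\vee\tau}\ge1.$$

It holds exactly when it holds with $\tau$ replaced by at least one of the terms in (6), and each of these conditions is monotone in $d$. If $t_*\le\delta\le\tau\le1$, the left side is maximized over $t\ge t_*$ at $t_*$, $\delta$ and $\tau$ in the three rows of the table, respectively. The corresponding conditions are

$$d\ge\tau t_*^{1-\gamma},\qquad d\ge\tau^{1/2}\delta^{3/2-\gamma},\qquad d\ge\tau^{2-\gamma}.$$

Substitute $d=n\delta^\nu$ and $\delta=n^{-r}$. The choices $\tau=\sqrt d$, $\tau=n^{-\theta}$ and $\tau=\delta^\mu$ give $r_0$, $r_1$ and $r_2$.

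These solutions satisfy $t_*\le\delta\le\tau\le1$. Indeed, $1/\nu\le r_0<r_*<\alpha$. Also $\theta<r_1<r_*$ when $\theta<r_*$, while $\mu<1$ and $r_2<r_*$ when $\theta<\alpha$.

For $\kappa=0$ only the first and third terms of (6) are present. For fixed $\kappa>0$, the third term is a weighted geometric mean of $\sqrt d$ and $n^{-\theta}$, so omitting it changes $\tau$ and $d_n$ by bounded factors. Theorems 2.1–2.3 complete the proof. ∎

## 4. Conclusion and Future Work

When a scale depending on auxiliary covariates may vanish, it changes the rate of estimation. Under condition (5) and up to logarithms, the coefficients $d_n^*$ and $d_n$ give the risks of the dealer and the statistician for every profile. They show when an unknown scale costs a power of $n$, and how missing responses increase that cost.

Several questions remain. For $\kappa>0$ and $D<2\beta$ we have proved only upper bounds. In that range (4) itself can force more accurate responses than $G$ prescribes, so the formulas need not be sharp. We have not found the exact logarithmic factors, nor treated Sobolev classes or non-Gaussian errors. Finally, the running time of the estimator is a polynomial of high degree, and a version suitable for small samples is still needed.
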